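# Optimal Transferability of the Graph Fourier Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the graph Fourier transform can be transferred between graphs. Smooth functions of the Laplacian are known to be stable under perturbations of the graph. The Fourier basis is not, so methods that work with Fourier coefficients are regarded as non-transferable. We show that this instability can be removed, and we determine the price. We construct a randomized isometric transform that has frequency resolution $\epsilon$, uses $(1+\eta)N$ coefficients on a large graph with $N$ vertices, and is linearly stable in operator norm. Its stability constant is $1/(\epsilon\sqrt\eta)$, up to a power of $\log(1/\epsilon\eta)$. The constant does not depend on $N$, and no spectral gap is assumed. We prove that every real transform has a constant at least of order $1/(\epsilon\sqrt\eta)$. With exactly $N$ coefficients, the constant is at least of order $\sqrt N/\epsilon$. Thus an arbitrarily small fixed redundancy separates a non-transferable Fourier transform from a transferable one.

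## 1 Introduction

Graph convolutional networks (ConvNets) are often trained on some graphs and applied to others. This is only reasonable if their building blocks are *transferable*: they should not depend on the indexing of the vertices, and a small change in the graph should cause a proportionally small change in their output. For large graphs, the constant of proportionality should also be independent of the number of vertices.

Levie, Isufi and Kutyniok [1] proved such a bound for filters $g(\Delta)$, where $\Delta$ is the Laplacian and $g$ is sufficiently smooth. The analysis was extended to deep networks and to graphs of different sizes in [2, 3], and the underlying theory of operator Lipschitz functions is surveyed in [4]. These results avoid the Fourier basis. Indeed, [1] accepts that filters specified by one coefficient per eigenvector, as in the first spectral ConvNets [5], are not transferable.

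There are two standard ways to obtain a frequency representation of a graph signal. The first uses eigenvectors. It has no redundancy, but its stability depends on inverse spectral gaps [6], and this dependence is inherited by spectral clustering [7] and by eigenvector positional encodings [8]. Among $N$ eigenvalues in $[0,1]$, some gap is at most $1/(N-1)$. The second way uses a bank of smooth filters, as in graph wavelets [9] and the stable encodings of [10]. It is stable, but resolving frequencies to accuracy $\epsilon$ takes about $1/\epsilon$ channels of $N$ coefficients each. Approximate Fourier bases have also been designed for speed [11], rather than for stability.

The goal of this paper is to find the best possible combination of resolution, redundancy and stability. We show that for resolution $\epsilon$ and $(1+\eta)N$ coefficients the optimal stability constant is
$$\frac1{\epsilon\sqrt\eta},$$
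up to logarithms of $\epsilon$ and $\eta$. The upper bound holds for all Laplacians and controls the whole transform in operator norm. Consequently, every bounded operation on these Fourier coefficients is transferable, with no smoothness requirement.

The construction adds a few isolated vertices, diffuses a random basis by the heat equation, and orthonormalizes the result. Without the added vertices this is the classical flow behind the QR algorithm [12], started at random as in randomized subspace iteration [13]. Measuring the stability of a randomized algorithm in expectation follows [14]. Topological obstructions to continuous diagonalization are classical [15], and our lower bound is related in spirit to the foam problem on high-dimensional tori [16]. Our contributions are the padding, the dimension-free analysis, and the matching lower bound.

## 2 Preliminaries

### 2.1 The graph Fourier transform

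Consider an undirected weighted graph with $N$ vertices. As in [1], the word *Laplacian* refers to any self-adjoint shift operator. We take it real and rescale it, so that it belongs to the set $\mathcal L_N$ of real symmetric $N\times N$ matrices with spectrum in $[0,1]$.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\Delta\in\mathcal L_N$, and let the rows of $F$ be corresponding orthonormal eigenvectors. The Fourier transform of a signal $f$ is $Ff$. It is characterized by
$$F^TF=I,\qquad F\Delta=\Lambda F,\tag{1}$$
where $\Lambda$ is diagonal with nondecreasing entries. A general spectral filter has the form $F^T\operatorname{diag}(g_1,\dots,g_N)F$. Functional calculus filters are the case $g_i=g(\lambda_i)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

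### 2.2 The instability of the eigendecomposition

There are two reasons why $F$ is unstable. Both appear in the $2\times2$ matrix $\frac12I+\gamma vv^T$, where $v=(\cos\theta,\sin\theta)$.

First, if $\gamma$ is tiny, then a tiny perturbation turns the eigenvectors by a large angle. This effect disappears if we do not insist on separating frequencies closer than $\epsilon$.

Second, when $\theta$ increases by $\pi$, the matrix returns to its initial value while $v$ changes sign. Any rule for choosing the eigenvector must therefore jump somewhere, even if $\gamma$ is large. Placing the jump at random makes it unlikely to be met. However, a large graph can contain a number of such configurations proportional to $N$, and a single jump is visible in operator norm. This is the effect that redundancy has to overcome.

## 3 Main results

### 3.1 Transferability of Fourier transforms

We relax (1) as follows.

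**Definition 1.** A *Fourier scheme with $p$ extra coefficients* assigns, measurably, to each $\Delta\in\mathcal L_N$ and each value of a random seed:

- a real $(N+p)\times N$ matrix $F(\Delta)$ with $F(\Delta)^TF(\Delta)=I$;
- a real diagonal matrix $\Lambda(\Delta)$ with nondecreasing entries.

The scheme has *resolution* $\epsilon$ if, for every $\Delta$, with probability at least $0.9$,
$$\|F(\Delta)\Delta-\Lambda(\Delta)F(\Delta)\|\le\epsilon .\tag{2}$$
Its *stability constant* is the least $L$ such that
$$\mathbb E\|F(\Delta)-F(\Delta')\|\le L\|\Delta-\Delta'\|\qquad\text{for all }\Delta,\Delta'\in\mathcal L_N,$$
where the same seed is used for both graphs.

The seed may attach random data to the vertices. A scheme is *equivariant* if re-indexing the vertices preserves the law of the seed, and re-indexing the graph, the signal and the seed together leaves the coefficients unchanged. We call it *transferable* if it is equivariant and $L$ is bounded independently of $N$.

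### 3.2 A linearly stable Fourier transform

Let $0<\epsilon\le1/30$ and $0<\eta\le1$. With absolute constants $C_0,C_1\ge1$ fixed in the proof, put
$$p=\lceil\eta N\rceil,\quad n=N+p,\quad \ell=\log\frac1{\epsilon\eta},\quad K=\Big\lceil\frac{C_0\ell}\epsilon\Big\rceil,\quad \rho=\frac{C_1}\eta,\quad \nu=\frac n{\rho K^2}.$$
The seed consists of uniform indices $i_1,\dots,i_p\in\{1,\dots,N\}$, standard Cauchy variables $\xi_1,\dots,\xi_p$, and a Haar distributed orthogonal $n\times n$ matrix $H$, all independent.

*Padding.* Add $p$ isolated vertices, whose frequencies are scattered around those of the graph:
$$\widetilde\Delta=\Delta\oplus\operatorname{diag}(z_1,\dots,z_p),\qquad z_a=\operatorname{dist}\big(\lambda_{i_a}(\Delta)+\xi_a/K,\ 2\mathbb Z\big)\in[0,1].$$
Let $\Lambda(\Delta)$ list the eigenvalues of $\widetilde\Delta$ in nondecreasing order. Weyl's inequality gives
$$\|\Lambda(\Delta)-\Lambda(\Delta')\|\le\|\widetilde\Delta-\widetilde\Delta'\|\le\|\Delta-\Delta'\|.\tag{3}$$

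*Diffusion and orthonormalization.* Split the columns of $H$ into consecutive blocks $H_1,\dots,H_q$ of width $\lfloor\nu/10\rfloor$, the last one possibly narrower. Let $\mathcal V_j$ be the span of the first $j$ blocks and $r_j=\dim\mathcal V_j$, with $\mathcal V_0=\{0\}$. For a symmetric $n\times n$ matrix $A$, let $\Pi_j$ be the orthogonal projection onto $e^{-A}\mathcal V_j$, and set
$$B_j=(I-\Pi_{j-1})e^{-A}H_j,\qquad U_j=B_j(B_j^TB_j)^{-1/2},\qquad U(A)=[U_1,\dots,U_q].$$
The matrix $U(A)$ is orthogonal and depends smoothly on $A$. The transform extends a signal by zero and expands it in this basis:
$$F(\Delta)f=U^T\binom f0,\qquad U=U(K\widetilde\Delta).\tag{4}$$

If the rows of $H$ are re-indexed together with the vertices, then so are the rows of $U$. Hence the scheme is equivariant. Our main result is its stability.

**Theorem 2.** *There is an absolute constant $C$ such that, for $N\ge(\epsilon\eta)^{-C}$, the scheme (4) has the following properties.*

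*(a) For every $\Delta\in\mathcal L_N$, with probability at least $1-e^{-\sqrt N}$, we have $\|U^T\widetilde\Delta U-\Lambda(\Delta)\|\le\epsilon$, and therefore (2) holds.*

*(b) For all $\Delta,\Delta'\in\mathcal L_N$,*
$$\mathbb E\|F(\Delta)-F(\Delta')\|\le\frac{C\log^5(1/\epsilon\eta)}{\epsilon\sqrt\eta}\,\|\Delta-\Delta'\|.$$

*(c) For every $\Delta\in\mathcal L_N$, with probability at least $1-e^{-\sqrt N}$, simultaneously for all $\Delta'\in\mathcal L_N$,*
$$\|F(\Delta)-F(\Delta')\|\le(\epsilon\eta)^{-C}\|\Delta-\Delta'\|.$$

Part (c) covers perturbations chosen by an adversary who knows the seed.

### 3.3 Optimality

**Theorem 3.** *Let $N\ge3$, $p\ge0$ and $0<\epsilon\le1/30$. Every Fourier scheme with $p$ extra coefficients and resolution $\epsilon$ has stability constant*
$$L\ge\frac c\epsilon\sqrt{\frac N{p+1}}.$$
*This holds even if the scheme is only defined on unnormalized Laplacians of graphs with positive weights and maximal degree two.*

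For $p=\lceil\eta N\rceil$ this matches Theorem 2(b) up to the logarithmic factor. It also shows that no scheme with $p=o(N)$ is transferable. Randomness is necessary as well.

**Proposition 4.** *If a deterministic Fourier scheme has resolution $\epsilon<1/2$ and $F$ is continuous on $\mathcal L_N$, then $p\ge N-1$.*

We do not determine the best power of the logarithm. The lower bounds concern real transforms, and we make no claim about the running time of (4).

## 4 Examples

*Filters with arbitrary coefficients.* For any $n\times n$ matrix $S$, the operator $F^TSF$ changes by at most $2\|S\|\,\|F(\Delta)-F(\Delta')\|$ when $\Delta$ is replaced by $\Delta'$. Thus filters with freely learned bounded coefficients $g_1,\dots,g_n$ are transferable. So are sharp cutoffs in the coefficient index, and non-diagonal operations that mix frequencies.

*Spectral ConvNets.* Consider a network as in [5] with $d$ layers, built on (4). Suppose that each layer acts on the coefficients of all channels by a matrix of norm at most one, and that the activation is 1-Lipschitz and vanishes at zero. Replacing the layers one at a time shows that the outputs on $\Delta$ and $\Delta'$ differ by at most $2d\,\|F(\Delta)-F(\Delta')\|\,|f|$.

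*Functional calculus filters.* If $g$ belongs to the Cayley smoothness space of [1], with seminorm $\|g\|_{\mathcal C}$, then the main theorem of [1] and Theorem 2(a) give
$$\|g(\Delta)-F^Tg(\Lambda)F\|\le C\epsilon\|g\|_{\mathcal C}.$$
So the transform reproduces the usual filters up to its resolution.

*Positional encodings.* Encode a vertex $v$ by $F(\Delta)e_v$. These vectors are orthonormal and, given the seed, have no sign or basis ambiguity. They determine the graph up to $\epsilon$, because $\|\Delta-F^T\Lambda F\|\le\epsilon$. Theorem 2 controls all of them at once, also at repeated eigenvalues.

## 5 Proof of Theorem 2

An event is called *overwhelming* if it fails with probability at most $Cn^Ce^{-c\nu^2/n}$. An intersection of $Cn$ such events is overwhelming. Taking the exponent in $N\ge(\epsilon\eta)^{-C}$ large, we may assume that overwhelming events fail with probability at most $e^{-\sqrt N}$, and that $\nu\ge20\rho K^3$. Note that $q\le C\rho K^2$. Hence $\log q$, $\log K$ and $\log(n/\nu)$ are at most $C(\ell+\log C_0)$.

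We use the following standard facts, where $G$ is an $n\times r$ matrix with independent standard Gaussian entries.

**(G1)** [17] A 1-Lipschitz function of $G$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For $r\le n$, each of the bounds $\sigma_{\min}(G)\ge\sqrt n-\sqrt r-u$ and $\|G\|\le\sqrt n+\sqrt r+u$ fails with probability at most $e^{-u^2/2}$.

**(G2)** (Chevet–Gordon, see [13].) $\mathbb E\|SGT\|\le\|S\|_F\|T\|+\|S\|\|T\|_F$.

**(G3)** (Gordon's min–max theorem, in the form of [18].) Let $x,w$ range over compact sets, let $\psi$ be continuous, and let $g,h$ be independent standard Gaussian vectors. Then
$$\mathbb P\Big(\min_x\max_w\,[w^TGx+\psi(w)]<u\Big)\le2\,\mathbb P\Big(\min_x\max_w\,[\,|x|g^Tw+|w|h^Tx+\psi(w)]\le u\Big).$$

**(G4)** (Sudakov–Fernique, see [19].) If one centered Gaussian process has smaller mean square increments than another, then it has a smaller expected supremum.

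**(G5)** [19] A polynomial $Q$ of degree two in Gaussian variables, with coefficients in a normed space, satisfies $(\mathbb E\|Q\|^h)^{1/h}\le Ch\,\mathbb E\|Q\|$ for $h\ge1$.

### 5.1 Padding makes the spectrum regular

Divide $[0,K]$ into the *bins* $[l-1,l)$, $l=1,\dots,K$, the last one closed. For a symmetric $n\times n$ matrix $A$ with spectrum in $[0,K]$, let $n_l$ be the number of eigenvalues in bin $l$. Call $A$ *regular* if
$$\sum_{l=1}^K\frac{n_l}{(1+|k-l|)^2}\le\rho\,n_k\qquad(1\le k\le K).\tag{5}$$
In particular, $n_k\ge\nu$ for all $k$.

**Lemma 5.** *If $C_1$ is large enough, then for every $\Delta\in\mathcal L_N$ the matrix $K\widetilde\Delta$ is regular with overwhelming probability.*

*Proof.* Put $u(x)=(1+|x|)^{-2}$. Given $K\lambda_{i_a}=x$, the density of $Kz_a$ at $y\in(0,K)$ is the sum of the Cauchy density over the points $\pm y+2Kh-x$, $h\in\mathbb Z$. One of these points is $y-x$, and each has modulus at least $\max\{|y-x|,\,2K(|h|-1)\}$. So the density lies between $cu(y-x)$ and $Cu(y-x)$.

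Let $m_l$ count the eigenvalues of $K\Delta$ in bin $l$, and put $\sigma_k=\sum_lu(k-l)m_l$. Then $\sigma_k\ge\max\{m_k,N/K^2\}$. The number of added eigenvalues in bin $k$ is binomial, with mean comparable to $(p/N)\sigma_k\ge p/K^2\ge\nu/2$. By Chernoff's bound, with overwhelming probability all these numbers are within a factor two of their means. In that case
$$c\eta\sigma_k\le n_k\le C\sigma_k .$$
Since $u*u\le Cu$ on $\mathbb Z$, the left side of (5) is at most $C\sigma_k\le(C_1/\eta)n_k$. ∎

### 5.2 Exponential localization

Consider the following condition on $A$ and $H$, where $\Gamma\ge2$ and $t_1,\dots,t_q\in\mathbb R$:
$$\|e^{A-t_j}\Pi_j\|\le\Gamma,\qquad\|e^{t_j-A}(I-\Pi_{j-1})\|\le\Gamma\qquad(1\le j\le q).\tag{6}$$
For a symmetric matrix $E$, let $\dot U$ be the derivative of $U$ at $A$ in the direction $E$, and put
$$M_j=\int_0^1(I-\Pi_{j-1})\,e^{-sA}Ee^{sA}\,\Pi_j\,ds .$$

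**Lemma 6.** *Under (6),*
$$\Big\|A-\sum_jt_jU_jU_j^T\Big\|\le\log(q\Gamma),\qquad\|\dot U\|\le C\log(q\Gamma)\max_j\|M_j\|,\qquad\|M_j\|\le\Gamma^2\|E\|.$$

*Proof.* Let $\widehat A=\sum_jt_jU_jU_j^T$. Since $U_jU_j^T=\Pi_j-\Pi_{j-1}$, condition (6) gives $\|e^{\pm(A-t_j)}U_j\|\le\Gamma$. Hence $\|e^{\pm A}e^{\mp\widehat A}\|\le q\Gamma$, which means that
$$e^{\pm2A}\preceq(q\Gamma)^2e^{\pm2\widehat A}.$$
The logarithm is operator monotone, so $\pm(A-\widehat A)\preceq\log(q\Gamma)I$. This is the first bound.

Jensen's inequality and (6) show that $e^{s(A-t_j)}\Pi_j$ and $e^{s(t_j-A)}(I-\Pi_{j-1})$ have norm at most $\Gamma^s$ for $0\le s\le1$. This gives the third bound.

For the second, write $Y=e^{-A}$. By construction $YH=UR$, where $R$ is block upper triangular with positive definite diagonal blocks $R_j=(B_j^TB_j)^{1/2}$. Differentiating gives
$$Z:=U^T\dot YY^{-1}U=\Omega+\dot RR^{-1},\qquad\Omega:=U^T\dot U=-\Omega^T .$$
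By Duhamel's formula, $\dot YY^{-1}=-\int_0^1e^{-sA}Ee^{sA}ds$. So the submatrix of $Z$ with block rows $\ge j$ and block columns $\le j$ has norm $\|M_j\|$. Put $M=\max_j\|M_j\|$.

Below the block diagonal, $\Omega$ agrees with $Z$. Repeated bisection of $\{1,\dots,q\}$ writes this part as a sum of $\lceil\log_2q\rceil$ matrices. Each is a direct sum of rectangles contained in submatrices of the above kind. So this part has norm at most $M\lceil\log_2q\rceil$, and by skew symmetry so does the part above the diagonal.

On the diagonal, $\dot R_j=(Z_{jj}-\Omega_{jj})R_j$ is symmetric. Thus $\Omega_{jj}R_j+R_j\Omega_{jj}=Z_{jj}R_j-R_jZ_{jj}^T$, and
$$\Omega_{jj}=\int_0^\infty e^{-uR_j}\big(Z_{jj}R_j-R_jZ_{jj}^T\big)e^{-uR_j}\,du .$$
If $a\le b$ are the extreme eigenvalues of $R_j$, it follows that
$$\|\Omega_{jj}\|\le2M\int_0^\infty e^{-ua}\min\{b,1/u\}\,du\le2M\big(2+\log(b/a)\big).$$
Finally, $R_j=U_j^TYH_j$ and $R_j^{-1}=H_j^TY^{-1}U_j$, so $b/a\le\Gamma^2$. ∎

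**Lemma 7.** *Let $A$ be regular, let $t_j$ be its $r_j$-th smallest eigenvalue, and put $\kappa=\nu/(24n)$. With overwhelming probability, (6) holds with these $t_j$ and $\Gamma=2e^3/\kappa$, simultaneously for all symmetric $A'$ with $\|A'-A\|\le\kappa/2$ in place of $A$.*

*Proof.* Let $\mathcal V$ be a uniformly distributed subspace of dimension $r$, and let $P$ be a fixed orthogonal projection of rank at least $r+\nu/2$. Represent $\mathcal V$ as the range of a Gaussian matrix $G$. By (G1) with $u=\nu/(8\sqrt n)$, with overwhelming probability $\sigma_{\min}(PG)\ge u$ and $\|G\|\le3\sqrt n$. Then $|Px|\ge\kappa|x|$ on $\mathcal V$.

The spectral projection $P$ of $A$ for $(-\infty,t_j+2]$ is either the identity or has rank at least $r_j+\nu$. So we may assume that $|Px|\ge\kappa|x|$ on $\mathcal V_j$. Let $P'$ be the spectral projection of $A'$ for $(-\infty,t_j+3]$. The Davis–Kahan theorem [6] gives $\|P(I-P')\|\le\|A-A'\|\le\kappa/2$. Hence $|P'x|\ge\kappa|x|/2$, and
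$$|e^{t_j-A'}x|\ge|x|/\Gamma\qquad(x\in\mathcal V_j).$$
This is the first inequality of (6) for $A'$.

The orthogonal complement of $e^{-A'}\mathcal V_{j-1}$ is $e^{A'}\mathcal V_{j-1}^\perp$. The spectral projection of $A$ for $[t_j-2,\infty)$ is either the identity or has rank at least $n-r_j+\nu\ge\dim\mathcal V_{j-1}^\perp+\nu/2$. The same argument therefore gives the second inequality. ∎

*Proof of Theorem 2(a) and (c).* Work on the events of Lemmas 5 and 7, with $A=K\widetilde\Delta$. The $t_j$ are nondecreasing. By Lemma 6 and Weyl's inequality, both $U^TAU$ and $K\Lambda$ are within $\log(q\Gamma)$ of $\bigoplus_jt_jI$. Thus
$$\|U^T\widetilde\Delta U-\Lambda\|\le\frac{2\log(q\Gamma)}K\le\frac{C(\ell+\log C_0)}{C_0\ell}\,\epsilon .$$
Fix $C_0$ so large that the right side is at most $\epsilon$. This proves (a).

Let $A'=K\widetilde\Delta'$. If $\|A-A'\|\le\kappa/2$, integrating Lemma 6 along the segment from $A$ to $A'$ gives $\|U(A)-U(A')\|\le C\ell\,\Gamma^2\|A-A'\|$. Otherwise $\|U(A)-U(A')\|\le2\le4\|A-A'\|/\kappa$. Together with (3), this proves (c). ∎

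### 5.3 Three random matrix estimates

The bound $\|M_j\|\le\Gamma^2\|E\|$ multiplies two large norms. To get the sharp constant, we estimate each factor more precisely and show that their large singular directions are nearly orthogonal. Put $\chi(x)=x/(1+x)$.

**Lemma 8.** *Let $G$ be a standard Gaussian matrix with $r$ columns and at most $n$ rows. Let $Y=\operatorname{diag}(y_i)$ be positive definite, and suppose that $\sum_i\chi(y_i^2)\ge r+s$ with $s>0$. Except with probability $2ne^{-cs^2/n}$, the $j$-th smallest eigenvalue of $G^TY^2G$ is at least $s/2+j-1$ for every $j$.*

*Proof.* We have $|YGx|^2=\max_w[\,2w^TGx-|Y^{-1}w|^2]$. Apply (G3) with $x$ on the unit sphere and $w$ in a ball whose radius tends to infinity. Since $2|w|h^Tx\ge-|w|^2-|h|^2$, the comparison variable is, in the limit, at least
$$\max_w\big[2g^Tw-|w|^2-|Y^{-1}w|^2\big]-|h|^2=\sum_i\chi(y_i^2)g_i^2-|h|^2 .$$
This has mean at least $s$. By Bernstein's inequality, it falls $s/2$ below its mean with probability at most $e^{-cs^2/n}$. This settles $j=1$.

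For general $j$, delete $j-1$ columns of $G$. The mean increases by $j-1$, and Cauchy's interlacing theorem gives the claim. ∎

For the rest of this subsection, fix a regular $A$ and use its eigenbasis as coordinates. Write $X_{[l]}$ for the rows of a matrix $X$ that belong to bin $l$. For $1\le k\le K$, let $Y_k$ and $w_k$ be the diagonal matrices equal on bin $l$ to $e^{k-l}$ and $(1+|k-l|)^{-1}$, respectively. Put
$$d(k)=\sum_ln_l\,\chi(e^{2(k-l)}).$$
Call a matrix $X$ with $n$ rows *$k$-tame* if
$$\|w_kX\|\le C_2\sqrt{\rho\ell},\qquad\|X_{[l]}\|_F\le C_2\sqrt{\ell\,n_l}\quad\text{for all }l,$$
where $C_2$ is a large absolute constant.

If the columns of $G$ are a basis of $\mathcal V$ and $Y$ is positive definite, then
$$(Y^{-1}P_{Y\mathcal V})(Y^{-1}P_{Y\mathcal V})^T=G(G^TY^2G)^{-1}G^T.\tag{7}$$
The right side decreases when $Y^2$ increases.

**Lemma 9.** *Let $\mathcal V$ be uniformly distributed, of dimension $r\le d(k)+\nu/10$. Let $X$ be obtained from $Y_k^{-1}P_{Y_k\mathcal V}$ by setting the rows in the bins $l\le k+1$ to zero. Then $X$ is $k$-tame with overwhelming probability.*

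*Proof.* Let $\mathcal V$ be the range of a Gaussian matrix $G$. Split each bin $l\ge k+2$ into two parts of size at least $n_l/3$. It suffices to bound the rows of $X$ in the union $\mathcal J$ of the first parts, since the second parts are treated in the same way.

Let $\Sigma$ be the contribution to $G^TY_k^2G$ of the rows outside $\mathcal J$. Apply Lemma 8 to these rows, with weights $2Y_k$. To check its hypothesis, note the following.

- For $l\ge k+2$, the number $x=e^{2(k-l)}$ is at most $1/8$, so $\chi(4x)/3\ge\chi(x)$.
- All rows in the other bins are kept.
- In bin $k$, each row gains $\chi(4)-\chi(1)=0.3$.

The sum in Lemma 8 is therefore at least $d(k)+0.3n_k\ge r+0.2n_k$. With overwhelming probability,
$$\|\Sigma^{-1}\|\le C/n_k,\qquad\operatorname{tr}\Sigma^{-1}\le C\ell .$$

By (7), $X_{\mathcal J}X_{\mathcal J}^T\preceq G_{\mathcal J}\Sigma^{-1}G_{\mathcal J}^T$, and $G_{\mathcal J}$ is independent of $\Sigma$. Condition (5) says that $\|w_k\|_F^2\le\rho n_k$. So (G1) and (G2) give, with overwhelming probability,
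$$\|(w_kX)_{\mathcal J}\|\le\big(\sqrt{\rho n_k}+\sqrt\nu\big)\|\Sigma^{-1/2}\|+\|\Sigma^{-1/2}\|_F\le C\sqrt{\rho\ell}.$$
Similarly, by (G1), the rows of $X_{\mathcal J}$ in bin $l$ have Frobenius norm at most
$$\sqrt{n_l}\,\|\Sigma^{-1/2}\|_F+\sqrt\nu\,\|\Sigma^{-1/2}\|\le C\sqrt{\ell n_l}.\qquad∎$$

A *bin rotation* is a matrix $O=\bigoplus_lO_l$ with independent Haar orthogonal blocks of sizes $n_l$.

**Lemma 10.** *Let $X,X'$ be fixed matrices with $n$ rows and norm at most $a$. Suppose that $\|X_{[l]}\|_F,\|X'_{[l]}\|_F\le\beta\sqrt{n_l}$ for all $l$, and that $a\sqrt{K/\nu}\le\beta$. If $O,O'$ are independent bin rotations, then for every fixed $n\times n$ matrix $E$ and every $h\ge1$,*
$$\big(\mathbb E\|(O'X')^TE\,OX\|^h\big)^{1/h}\le Ch\,a\beta\,\|E\|.$$

*Proof.* Let $G=\bigoplus_lG_l$ have independent Gaussian entries of variance $1/n_l$ in block $l$, and let $G'$ be an independent copy. We first pass to $G,G'$ by the comparison argument of Marcus and Pisier [20]. The polar decomposition $G_l=O_lS_l$ has independent factors, and $\mathbb ES_l=c_lI$. Since $\mathbb E\operatorname{tr}S_l^2=n_l$ and $\mathbb E\operatorname{tr}S_l^4\le3n_l$, Hölder's inequality gives $3^{-1/2}\le c_l\le1$. By Jensen's inequality we may replace $O_l$ by $G_l/c_l$, and likewise for $O'$. Absorbing the factors $1/c_l$ into $X,X'$ multiplies $a,\beta$ by at most $\sqrt3$. By (G5), it remains to bound $\mathbb E\|(G'X')^TEGX\|$.

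Let $J$ be an independent $n\times K$ matrix whose $l$-th column $J_l$ is supported on bin $l$, with independent Gaussian entries of variance $1/n_l$. We claim that for all fixed matrices $S,T$ with $n$ rows,
$$\mathbb E\|S^TGT\|\le\|T\|\,\mathbb E\|S^TJ\|+\|S\|\,\mathbb E\|T^TJ\|,\tag{8}$$
$$\mathbb E\|S^TJ\|\le C\Big(\max_l\frac{\|S_{[l]}\|_F}{\sqrt{n_l}}+\|S\|\sqrt{K/\nu}\Big).\tag{9}$$

For (8), let $x=Su$ and $y=Tv$ with $u,v$ unit vectors, and let $x_l,y_l$ be their components in bin $l$. With $J'$ an independent copy of $J$, compare the processes
$$\sum_l\langle x_l,G_ly_l\rangle\qquad\text{and}\qquad\sum_l\big(|y_l|\langle x_l,J_l\rangle+|x_l|\langle y_l,J'_l\rangle\big).$$
Between $(x,y)$ and $(x',y')$, the mean square increment of the second exceeds that of the first by
$$\sum_l\frac{(|x_l||y_l|-|x'_l||y'_l|)^2+2(|x_l||x'_l|-\langle x_l,x'_l\rangle)(|y_l||y'_l|-\langle y_l,y'_l\rangle)}{n_l}\ge0.$$
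The supremum of the second is at most $\|T\|\|S^TJ\|+\|S\|\|T^TJ'\|$. So (G4) proves (8).

For (9), fix a unit vector $z\in\mathbb R^K$. Then $\mathbb E|S^TJz|^2=\sum_lz_l^2\|S_{[l]}\|_F^2/n_l$, and $|S^TJz|$ is $\|S\|/\sqrt\nu$-Lipschitz in the underlying standard Gaussians. Apply (G1) on a $1/2$-net of the sphere with at most $5^K$ points.

By (9), $\mathbb E\|X^TJ\|$ and $\mathbb E\|X'^TJ\|$ are at most $C\beta$. By (G1) and $\nu\ge K$, both $\mathbb E\|J\|$ and $\mathbb E\|G'\|$ are at most $C$. Applying (8) conditionally on $G'$ gives
$$\mathbb E\|(G'X')^TEGX\|\le a\,\mathbb E\|(EJ)^TG'X'\|+Ca\beta\|E\|.$$
Apply (8) again, conditionally on $J$, with $S=EJ$ and $T=X'$. Here $S$ has $K$ columns, so the right side of (9) is at most $C\|S\|\sqrt{K/\nu}$. Therefore
$$\mathbb E\|(EJ)^TG'X'\|\le C\big(a\sqrt{K/\nu}+\beta\big)\|E\|\le C\beta\|E\|.\qquad∎$$

### 5.4 The sharp stability bound

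We first bound the derivative at a regular matrix.

**Lemma 11.** *For fixed regular $A$ and fixed symmetric $E$, we have $\mathbb E\|\dot U\|\le C\sqrt\rho\,\ell^4\|E\|$.*

*Proof.* Assume $\|E\|=1$ and fix $j$. The function $d$ is increasing. Let $\tau\in\{0,\dots,K\}$ be the number of $k$ with $d(k)\le r_j$. The integrand of $M_j$ is
$$\big[e^{s(\tau-A)}(I-\Pi_{j-1})\big]^T\,E\,\big[e^{s(A-\tau)}\Pi_j\big].\tag{10}$$

*The right factor.* Suppose that $\tau<K$, and put $k=\tau+1$. Then $r_j<d(k)$, so Lemma 9 applies to $\mathcal V_j$. It gives a matrix $X$, supported on the bins $l\ge\tau+3$, that is $k$-tame with overwhelming probability. Since $e^{2(k-A)}\succeq Y_k^2$, identity (7) shows that
$$e^{A-k}\Pi_j=Y_k^{-1}P_{Y_k\mathcal V_j}\,S\qquad\text{for some }S\text{ with }\|S\|\le1.$$
Let $X_s$ be $X$ with bin $l$ multiplied by $e^{-(1-s)|l-k|}$. On the bins $l\le\tau+2$ we have $e^{s(A-\tau)}\preceq e^2I$. On each remaining bin we have $A-\tau\succeq(l-k)I$. Hence
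$$e^{s(A-\tau)}\Pi_j=D_sX_sS+N_s,\qquad\|D_s\|\le e,\quad\|N_s\|\le e^2,\tag{11}$$
where $D_s$ is diagonal and does not depend on $H$. If $\tau=K$, then (11) holds with $X=0$.

*The left factor.* Suppose that $\tau\ge1$. Since $1-\chi(x)=\chi(1/x)$,
$$\dim\mathcal V_{j-1}^\perp\le n-d(\tau)+\nu/10=\sum_ln_l\,\chi(e^{2(l-\tau)})+\nu/10.$$
Condition (5) is unchanged when the order of the bins is reversed. So the preceding argument applies to $\mathcal V_{j-1}^\perp$, with reversed bins and reference bin $\tau$. It gives a matrix $X'$, supported on the bins $l\le\tau-2$ and $\tau$-tame with overwhelming probability, such that
$$e^{s(\tau-A)}(I-\Pi_{j-1})=D'_sX'_sS'+N'_s,$$
with the same bounds as in (11). If $\tau=0$, take $X'=0$.

*The product.* Let $\mathcal T_j$ be the event that $X$ and $X'$ are tame. Put $\mu(s)=\min\{K,(1-s)^{-1}\}$. For $0\le i<K$ we have $(1+i)e^{-(1-s)i}\le\mu(s)$. Thus on $\mathcal T_j$ the matrices $X_s,X'_s$ satisfy the hypotheses of Lemma 10 with
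$$a=C_2\,\mu(s)\sqrt{\rho\ell},\qquad\beta=C_2\sqrt\ell,$$
where we used $\nu\ge\rho K^3$. On $\mathcal T_j$, the norm of (10) is at most
$$Ca+\|X_s'^{\,T}E_sX_s\|,\qquad E_s=D'_sED_s .$$
The matrix $E_s$ is deterministic and has norm at most $e^2$.

Let $O$ be a bin rotation independent of $H$. The matrix $OH$ has the same law as $H$, and $O$ commutes with all matrices that are scalar on each bin. Replacing $H$ by $OH$ therefore replaces $X_s,X'_s$ by $OX_sO^T,OX'_sO^T$, and preserves $\mathcal T_j$. Consequently, $\mathbf 1_{\mathcal T_j}\|X_s'^{\,T}E_sX_s\|$ has the same law as
$$\mathbf 1_{\mathcal T_j}\|(OX'_s)^TE_s\,OX_s\|.$$
Since $X_s$ and $X'_s$ are supported on disjoint sets of bins, they meet independent blocks of $O$. Apply Lemma 10 conditionally on $H$, and then Minkowski's inequality in $s$. Since $\int_0^1\mu=1+\log K\le C\ell$, we obtain
$$\big(\mathbb E\,\mathbf 1_{\mathcal T_j}\|M_j\|^h\big)^{1/h}\le Ch\sqrt\rho\,\ell^2 .$$
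Taking $h=1+\log q$ gives
$$\mathbb E\max_j\mathbf 1_{\mathcal T_j}\|M_j\|\le C\sqrt\rho\,\ell^3 .$$

*Conclusion.* The intersection of all $\mathcal T_j$ with the event of Lemma 7 is overwhelming. By Lemma 6, it contributes at most $C\sqrt\rho\,\ell^4$ to $\mathbb E\|\dot U\|$.

For every $H$, and every $A$ with spectrum in $[0,K]$, condition (6) holds with $t_j=0$ and $\Gamma=e^K$. So we always have
$$\|\dot U\|\le C(K+\log q)\,e^{2K}\|E\|.\tag{12}$$
The constant in (12) is at most $e^{\sqrt N}$ when the exponent in $N\ge(\epsilon\eta)^{-C}$ is large enough. Hence the exceptional event contributes at most $1$. ∎

*Proof of Theorem 2(b).* For $0\le u\le1$, let $A_u$ be $K$ times the padded version of $(1-u)\Delta+u\Delta'$. By (3), this path is Lipschitz, and $\|\dot A_u\|\le K\|\Delta-\Delta'\|$ almost everywhere. The path is independent of $H$.

For fixed $u$, condition on the padding variables. If $A_u$ is regular, use Lemma 11. Otherwise use (12); by Lemma 5 this case has probability at most $e^{-\sqrt N}$. Fubini's theorem gives
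$$\mathbb E\|F(\Delta)-F(\Delta')\|\le\int_0^1\mathbb E\Big\|\frac d{du}U(A_u)\Big\|\,du\le C\sqrt\rho\,\ell^4K\,\|\Delta-\Delta'\|.$$
Since $\rho=C_1/\eta$ and $K\le C\ell/\epsilon$, this is the stated bound. ∎

## 6 Proof of Theorem 3 and Proposition 4

*Proof of Theorem 3.* Put $\gamma=8\epsilon$ and $m=\lfloor N/3\rfloor$. Say that the scheme *succeeds* at $\Delta$ if (2) holds.

*A family of graphs.* Fix orthonormal $a,b\in\mathbb R^3$ orthogonal to $\mathbf 1=(1,1,1)^T$, and let $v(t)=a\cos t+b\sin t$. The matrix
$$\tfrac12\big(I-\tfrac13\mathbf 1\mathbf 1^T\big)+\gamma\,v(t)v(t)^T$$
has zero row sums, and its off-diagonal entries are at most $-\frac16+\frac\gamma2<0$. It is therefore the Laplacian of a triangle with positive weights. Its eigenvalues are $0$, $\frac12$ and $\frac12+\gamma$.

For $\theta\in(\mathbb R/2\pi\mathbb Z)^m$, let $\Delta(\theta)$ be the Laplacian of $m$ disjoint such triangles with parameters $\theta_i$, together with $N-3m$ isolated vertices. Let $V(\theta)$ be the $N\times m$ matrix whose $i$-th column is $v(\theta_i)$, placed on the $i$-th triangle. Then
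$$\|V(\theta+\xi)-V(\theta)\|\le\|\xi\|_\infty,\qquad\|\Delta(\theta+\xi)-\Delta(\theta)\|\le\gamma\|\xi\|_\infty.\tag{13}$$

Let $X(\theta)$ consist of the last $m+p$ rows of $F(\Delta(\theta))V(\theta)$, and suppose that the scheme succeeds at $\Delta(\theta)$. Then $\|F^T\Lambda F-\Delta\|\le\epsilon$. By the min–max principle, the first $N-m$ entries of $\Lambda$ are at most $\frac12+\epsilon$. Also $\|(\Lambda-\frac12-\gamma)FV\|\le\epsilon$. So the first $N-m$ rows of $FV$ form a matrix of norm at most $\epsilon/(\gamma-\epsilon)=1/7$. Hence the singular values of $X(\theta)$ lie in $[\frac12,1]$.

On success, let $\psi(\theta)\in\bigwedge^m\mathbb R^{m+p}$ be the normalized exterior product of the columns of $X(\theta)$. On failure, put $\psi(\theta)=0$.

*The function $\psi$ decorrelates quickly.* Adding $\pi$ to one coordinate of $\theta$ leaves $\Delta(\theta)$ unchanged and changes the sign of one column of $V(\theta)$. For each seed, it therefore changes the sign of $\psi$. So the Fourier series of $\psi$ contains only frequencies $k\in\mathbb Z^m$ with all coordinates odd.

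Let $\theta$ be uniform, and let $\theta'=\theta+\xi$, where $\xi$ is uniform in $[-\delta,\delta]^m$ and $\delta=3/\sqrt m$. Take $\theta$, $\xi$ and the seed independent. Parseval's identity and $|\sin k\delta|\le|k|\sin\delta$ give
$$\mathbb E\langle\psi(\theta),\psi(\theta')\rangle=\mathbb E\sum_k|\widehat\psi(k)|^2\prod_{i=1}^m\frac{\sin k_i\delta}{k_i\delta}\le\Big(\frac{\sin\delta}\delta\Big)^m\le e^{-m\delta^2/6}<\frac14.\tag{14}$$

*Stability prevents quick decorrelation.* Suppose that the scheme succeeds at both points. Write $X=X(\theta)$, $X'=X(\theta')$ and $d=\|X-X'\|$.

Assume first that $d<1/4$. Then $X^T(X+u(X'-X))$ is invertible for $0\le u\le1$, so $\det X^TX'>0$. It follows that $\langle\psi(\theta),\psi(\theta')\rangle$ is the product of the cosines of the principal angles between the ranges of $X$ and $X'$. These ranges have codimension $p$, so at most $p$ angles are nonzero. Each angle has sine at most $2d$. The product is thus at least $1-4pd^2$.

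For every value of $d$, we conclude that
$$1-\langle\psi(\theta),\psi(\theta')\rangle\le\min\{2,\,32(p+1)d^2\}\le8\sqrt{p+1}\,d .$$
The scheme fails at one of the two points with probability at most $0.2$, and then the left side equals $1$. By (13), $\mathbb Ed\le(L\gamma+1)\delta$. So (14) yields
$$\tfrac34\le0.2+8\sqrt{p+1}\,(L\gamma+1)\,\delta,$$
and hence
$$L\gamma+1\ge\frac1{44}\sqrt{\frac m{p+1}}.\tag{15}$$

*Removing the additive constant.* It remains to show that $L\gamma\ge1/4$. Take $\theta=0$ and $\theta'=(\pi/4,\dots,\pi/4)$. Suppose that the scheme succeeds at both, with transforms $F,F'$.

Let $P,P'$ project onto the coordinates whose frequencies are at most $\frac12+\frac\gamma2$ in the two transforms. The frequencies are ordered, so these projections are nested. By symmetry, assume $P'\preceq P$. The vector $x=v(0)$ on the first triangle is an eigenvector of $\Delta(\theta)$ for $\frac12+\gamma$. By (2),
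$$|P'Fx|\le|PFx|\le\tfrac14 .$$
Write $x=(x'+y')/\sqrt2$, where $x',y'$ are unit eigenvectors of $\Delta(\theta')$ for $\frac12+\gamma$ and $\frac12$. Again by (2), $|P'F'x'|\le\frac14$ and $|(I-P')F'y'|\le\frac14$. Therefore
$$|P'F'x|\ge\frac{\sqrt{15}-1}{4\sqrt2}>\frac12 .$$
Thus $\|F-F'\|\ge\frac14$ with probability at least $0.8$, while $\|\Delta(\theta)-\Delta(\theta')\|=\gamma/\sqrt2$. This gives $L\gamma\ge\frac14$. Now $5L\gamma\ge L\gamma+1$, and (15) proves the theorem. ∎

*Proof of Proposition 4.* For a unit vector $v\in\mathbb R^N$, take $\Delta=vv^T$. As above, the first $N-1$ entries of $\Lambda$ are at most $\epsilon$. So the first $N-1$ coordinates of $F(vv^T)v$ have norm at most $\epsilon/(1-\epsilon)<1$. The last $p+1$ coordinates then define a continuous odd map from the unit sphere of $\mathbb R^N$ to $\mathbb R^{p+1}\setminus\{0\}$. By the Borsuk–Ulam theorem, $p+1\ge N$. ∎
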